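# Exact Leading Constants of Data Movement for Nussinov and Five Other PolyBench Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Olivry, Langou, Pouchet, Sadayappan and Rastello bounded the data movement of all thirty PolyBench kernels. For `nussinov`, with sequence length $N$ and cache size $S$, their lower and upper bounds differ by a factor $2\sqrt S$, and they expected the upper bound to be the right one.

We determine the optimum. For $1\ll S\ll N$ it is asymptotically $N^3/4$ loads. The expected order is therefore correct, but the expected constant is not. The optimum is attained by tiling along two *quadratic* functions of the loop indices, whereas every affine tiled schedule without index-set splitting needs asymptotically at least $N^3/3$ loads. For $N\ll S\ll N^2$ the optimum is $N^4/(12S)$. If the reductions may be reordered, it is $N^3/(3\sqrt S)$ for $1\ll S\ll N^2$. These lower bounds hold even with recomputation.

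Without recomputation, and for caches that are large but much smaller than the array dimensions, we also give the exact leading number of loads for `gramschmidt`, `adi`, `durbin`, `deriche` and `gemver`.

## 1 Introduction

A program whose *operational intensity* (OI, operations per word loaded) grows with the cache can escape the memory bandwidth limit. When no schedule makes the OI grow, the leading constant of the data movement determines the best performance that the bandwidth allows.

The tool IOLB of Olivry et al. [1] derives data movement lower bounds with explicit constants. Its evaluation finds 19 PolyBench kernels whose OI grows with $S$, and five more whose OI is a constant that it determines exactly. Six kernels remain, with gaps ranging from $2$ to $2\sqrt S$. For the two largest gaps, `gramschmidt` and `nussinov`, the best schedules in [1] have OI equal to 1, and its authors expected a matching bound to be provable. The order of magnitude for `gramschmidt` was later settled in [2]. For `nussinov`, the best lower bounds we know of are still of order $N^3/\sqrt S$ [1, 3, 4].

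The question is thus: **How far can these six lower bounds be raised, and which schedules reach the limit?**

We answer it up to a factor $1+o(1)$. Writing $A\ll B$ for $A=o(B)$, the results for `nussinov` are as follows.

| Schedules considered | Cache size | Minimum loads | Theorem |
|---|---|---|---|
| all | $1\ll S\ll N$ | $\sim N^3/4$ | 4.1 |
| affine tiled, no index-set splitting | $1\ll S\ll N$ | $\sim N^3/3$ | 4.5 |
| all | $N\ll S\ll N^2$ | $\sim N^4/(12S)$ | 5.1 |
| all, with reordered reductions | $1\ll S\ll N^2$ | $\sim N^3/(3\sqrt S)$ | 6.1 |

The first two rows show that a standard affine benchmark has an optimal schedule which no combination of skewing, permutation and tiling can match.

Sec. 2 explains the main idea and Sec. 3 fixes the model. Secs. 4 and 5 treat small and large caches, and Sec. 6 treats reordered reductions. Sec. 7 collects the results for all six kernels, with the remaining proofs in Appendix A. Secs. 8 and 9 discuss earlier work and open cases.

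## 2 Overview of Approach

**The kernel.** With its guards omitted, `nussinov` reads:

```c
for (i = N-1; i >= 0; i--)
  for (j = i+1; j < N; j++) {
    T[i][j] = max(T[i][j], T[i][j-1]);
    T[i][j] = max(T[i][j], T[i+1][j]);
    T[i][j] = max(T[i][j], T[i+1][j-1] + match(seq[i], seq[j]));
    for (k = i+1; k < j; k++)
      T[i][j] = max(T[i][j], T[i][k] + T[k+1][j]);
  }
```

We use half-open intervals. For $0\le i<j\le N$, the *cell* $(i,j)$ is `T[i][j-1]`. It lies in row $i$ and column $j$, has length $L=j-i$, and has final value $X(i,j)$.

Cells of length 1 are inputs. Every other cell starts from an input value and undergoes three *preliminary steps*. It then undergoes the *updates*
$$(i,k,j),\qquad k=i+2,\dots,j-1,$$
in this order. Update $(i,k,j)$ reads the current value of its cell, a *left operand* $X(i,k)$ and a *right operand* $X(k,j)$. There are $\binom N3$ updates.

**Elementary example.** The source order loads two operands per update, about $N^3/3$ in total. Now consider one value $X(a,b)$. It is read about $N-b$ times as a left operand and about $a$ times as a right operand. Two reads of the same kind are usually separated by a long chain of updates, which flushes a small cache. This forces about
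$$\sum_{a<b}\max(a,N-b)\sim N^3/4$$
loads.

Two reads of different kinds can share a load. For instance, the independent updates $(0,2,4)$ and $(2,4,5)$ both read $X(2,4)$. Reaching $N^3/4$ requires almost every possible sharing, for all values at once. This is achieved by running $(i,k,j)$ at time
$$\tfrac12L(L+1)+i+k .$$
Both updates above then run at time 12.

**General approach.** To complete the argument we need to:

1. turn the separation of reads into a bound for every schedule (Sec. 4.1);
2. split the time function into two monotone coordinates, so that the partial results can be tiled (Sec. 4.2);
3. handle caches that hold whole rows (Sec. 5);
4. show that, once reductions are reordered, reading both operands from one table no longer helps (Sec. 6).

## 3 Foundations

### 3.1 CDAG and I/O complexity

As in [1], the computational DAG (CDAG) has one vertex for each input and each statement instance, and its edges are the flow dependences. An execution starts with the inputs in slow memory and an empty cache of $S$ words. It may:

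- load an input or a previously computed value;
- compute a vertex whose predecessors are all in the cache, placing the result in the cache;
- evict a value.

Every non-input vertex is computed exactly once. The *I/O complexity* $Q$ is the minimum number of loads. Within a proof, $Q$ also denotes the cost of the execution under study. For a vertex set $P$, $\mathrm{In}(P)$ is the set of vertices outside $P$ with a successor in $P$.

The lower bounds of Theorems 4.1, 4.5, 5.1 and 6.1 allow recomputation: in their proofs, "computed" means "computed for the first time". The matching schedules do not recompute, and they write back only a lower-order number of values. These four theorems therefore also hold in the red-blue pebble game [5], which counts loads and stores.

### 3.2 Partitioning

We cut executions into consecutive segments, following [5, 6], but we count chains instead of vertices. A *chain* is a directed path starting at an input. A segment *touches* a chain if some vertex of the chain is in the cache at some moment of the segment.

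**Lemma 3.1.** *Fix a family of vertex-disjoint chains. If segment $s$ performs $q_s$ loads and touches $m_s$ chains, then $m_s\le S+q_s$. If all segments perform $K-S>0$ loads, except that the last may perform fewer, then $m_s\le K$ and*
$$Q\ge(1-S/K)\sum_s m_s .$$

*Proof.* Consider the first vertex of a touched chain to be in the cache during the segment. It did not get there by a computation in that segment, since it is an input or has a predecessor on the same chain. So it was present at the start or was loaded.

With $h$ segments, the first of which starts with an empty cache, we get $\sum m_s\le Q+(h-1)S$. Finally, $(h-1)(K-S)\le Q$. ∎

For `nussinov`, each chain consists of the successive values of one cell, so we speak of touched cells. An update *belongs* to the segment that computes it.

The preliminary steps of $(i,j)$ read $X(i,j-1)$ and $X(i+1,j)$. Induction on the length gives:

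**(Nesting)** *If $[i',j']\subsetneq[i,j]$, then $X(i',j')$ is an ancestor of every update of $(i,j)$.*

### 3.3 Tiling

**Lemma 3.2.** *Let $W$ be a set of uncomputed vertices of in-degree at most $\Delta$, with $\mathrm{In}(W)$ available in slow memory. Let $\pi:W\to\mathbb Z^2$ be nondecreasing in both coordinates along the edges within $W$, and let it map at most $\mu$ vertices to each point. Call the preimages of the aligned $w\times w$ squares tiles. If $(\Delta+1)\mu w^2\le S$, then $W$ can be computed with $\sum_P|\mathrm{In}(P)|$ loads, where $P$ ranges over the tiles.*

*Proof.* The lexicographic order of the tiles respects all dependences, and each $P\cup\mathrm{In}(P)$ fits in the cache. ∎

## 4 Small-cache bound derivation

**Theorem 4.1.** *For `nussinov` with $30\le S\le N$,*
$$\frac{N^3}4-O\big(N^{5/2}S^{1/2}\big)\ \le\ Q\ \le\ \frac{N^3}4+O\big(N^3S^{-2/5}+N^2\big).$$
*In particular, $Q\sim N^3/4$ when $1\ll S\ll N$.*

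Both bounds use the sum
$$\sum_{0\le a<b\le N}\max(a,N-b)=\sum_{n<N}\ \sum_{x=0}^n\max(x,n-x)=\frac{N^3}4+O(N^2).\tag{1}$$

### 4.1 Computing the lower bound

Call an update $(i,k,j)$ *$K$-wide* if $k-i>K+1$ and $j-k>K$.

**Lemma 4.2.** *In a segment touching at most $K$ cells, distinct $K$-wide updates have distinct left operands and distinct right operands.*

*Proof.* Suppose that the segment contains the $K$-wide updates $(i,k,j)$ and $(i,k,j')$, with $j<j'$. By Nesting, all updates $(i,k',j)$ with $k\le k'<j$ precede $(i,k,j')$. None of them precedes $(i,k,j)$, so they all belong to the segment. Their right operands lie in $j-k>K$ distinct cells, a contradiction.

Suppose instead that it contains $(i,k,j)$ and $(i',k,j)$, with $i'<i$. By Nesting, all updates $(i',k',j)$ with $i'+2\le k'\le k$ follow $(i,k,j)$. None of them follows $(i',k,j)$. Their right operands lie in $k-i'-1>K$ distinct cells, again a contradiction. ∎

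*Proof of the lower bound in Theorem 4.1.* Apply Lemma 3.1 with $K=2\lceil\sqrt{SN}\rceil$.

If $b-a>K+1$, then $X(a,b)$ is the left operand of at least $N-b-K$ wide updates. It is the right operand of at least $a-1-K$ wide updates. By Lemma 4.2, at least $\max(a,N-b)-K-1$ segments touch the cell $(a,b)$.

Only $O(KN)$ cells have $b-a\le K+1$. Hence (1) gives $\sum m_s\ge N^3/4-O(KN^2)$, and
$$Q\ge N^3/4-O(KN^2+SN^3/K).\qquad∎$$

### 4.2 A quadratic tiling

Let $f(L)=\lfloor L^2/4\rfloor$, so that
$$f(L+2)=f(L)+L+1.\tag{2}$$
For an update $(i,k,j)$ with $L=j-i$, define
$$\alpha=i+f(L+1),\qquad \beta=k+f(L),\qquad
\pi=\begin{cases}(\alpha,\beta)&\text{if }L\text{ is even},\\(\beta,\alpha)&\text{if }L\text{ is odd}.\end{cases}$$
The three preliminary steps of $(i,j)$ are placed by the same formula, with $k=i+1$. The sum $\alpha+\beta$ is the time function of Sec. 2.

**Lemma 4.3.**

1. *$\pi$ is nondecreasing in both coordinates along every edge between non-input vertices.*
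2. *The updates that have $X(a,b)$ as an operand occupy at most $\max(a,N-b)$ points.*
3. *For every integer $m\ge1$, the cells of length greater than $N/m$ place at most $6m$ vertices at each point.*

*Proof.* (1) Within a cell, $\alpha$ is constant and $\beta$ is nondecreasing. Every other edge goes from a cell to one that strictly contains it. By transitivity, it suffices to compare the last step of a cell $(i,j)$ of length $L\ge2$ with the first step of a containing cell $(i',j')$ of length $L+1$.

The last step of $(i,j)$ has $k=j-1$. By (2), and since $i'\ge i-1$ and $j'\ge j$,
$$\alpha'=i'+f(L+2)=j'+f(L)>\beta,\qquad \beta'=i'+1+f(L+1)\ge\alpha .$$
The two lengths have opposite parities, so these are the required inequalities.

(2) The updates with right operand $X(a,b)$ are $(a-t-1,a,b)$ for $1\le t\le a-1$. Those with left operand $X(a,b)$ have the form $(a,b,b+t)$ with $1\le t\le N-b$. Put $\ell=b-a+t$. Using (2) for the first row, we find:

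| update | length | $\alpha$ | $\beta$ |
|---|---|---|---|
| $(a-t-1,a,b)$ | $\ell+1$ | $b+f(\ell)$ | $a+f(\ell+1)$ |
| $(a,b,b+t)$ | $\ell$ | $a+f(\ell+1)$ | $b+f(\ell)$ |

The parities differ, so the two updates with the same $t$ occupy the same point whenever both exist.

(3) Fix a point and the parity of $L$. This fixes $\alpha$ and $\beta$, and then $L$ determines $i$ and $k$. Raising $L$ by 2 lowers $i=\alpha-f(L+1)$ by $L+2>N/m$. Since $0\le i\le N$, at most $m$ lengths of each parity occur. Each contributes at most three vertices. ∎

*Proof of the upper bound in Theorem 4.1.* Let $m=\lfloor(S/30)^{1/5}\rfloor$ and $w=m^2$. First compute the cells of length at most $N/m$, by increasing length. This takes $O(N^3/m^2+N^2)$ loads.

Apply Lemma 3.2 to the remaining vertices, with $\Delta=4$ and $\mu=6m$. The loads are of three kinds.

- Predecessors of preliminary steps account for $O(N^2)$ loads.
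- The running value of a cell is loaded once for each tile that the cell meets. A cell occupies at most $N$ consecutive points on an axis-parallel line, so it meets at most $N/w+2$ tiles. The total is $O(N^3/w+N^2)$.
- Operands of updates account for at most $N^3/4+O(N^2)$ loads, by Lemma 4.3(2) and (1). ∎

### 4.3 Comparison with affine schedules

**Definition 4.4 (Affine tiled schedule).** Fix nonzero integer linear forms $\lambda_1,\dots,\lambda_r$ in $x=(i,k,j)$, the last three being linearly independent. Choose integer offsets $c_a$ and tile sizes $b_a\ge1$, the last three sizes being 1. The offsets and sizes may depend arbitrarily on $N$ and $S$. An execution is *affine tiled* if it computes the updates in the lexicographic order $\prec$ of their keys
$$\Big(\big\lfloor(\lambda_a(x)+c_a)/b_a\big\rfloor\Big)_{a=1,\dots,r}.$$
The placement of the preliminary steps and the cache management are unrestricted.

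This covers multidimensional affine schedules, skewing, permutation and any fixed number of tiling levels. It does not cover index-set splitting, which uses different forms on different parts of the domain.

**Theorem 4.5.** *For any fixed forms and $5\le S\ll N$, affine tiled executions of `nussinov` perform at least $(1/3-o(1))N^3$ loads. The source order attains this bound.*

*Proof.* The source order keeps the running value in the cache and performs $N^3/3+O(N^2)$ loads.

For the lower bound, it suffices to show that every sequence of instances has a subsequence satisfying it. We may therefore assume that each form is either *fine*, with $b_a=o(N)$, or *coarse*, with $b_a=\Omega(N)$. Apply Lemma 3.1 with $S\ll K\ll N$. Distances below are in the maximum norm.

Fix $\varepsilon>0$. Call an update $x$ *good* if every integer point within distance $\varepsilon N$ of $x$ is an update with the same coarse keys as $x$. Every other update is close to one of boundedly many planes, namely the faces of the domain and the boundaries of the coarse tiles. So for large $N$ at most $C\varepsilon N^3$ updates are not good, with $C$ independent of $\varepsilon$.

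*Claim: for large $N$, two good updates of one segment are at distance less than $\varepsilon N$.*

Suppose that $x\prec x'$ violate the claim, and let $a$ be the first index at which their keys differ. Let $V$ be the common kernel of the fine forms of index less than $a$. These forms take values $o(N)$ on $x'-x$. So $x'-x$ is within $o(N)$ of $V$, and $V\ne0$.

Put $V'=V$ if $\lambda_a$ is coarse, and $V'=V\cap\ker\lambda_a$ if it is fine. Choose a nonzero integer vector $v$, in $V'$ if $V'\neq0$ and in $V$ otherwise. Only finitely many subspaces arise, so $v$ can be taken from a fixed finite set. Let $\lambda_e$ be the first fine form with $\lambda_e(v)\ne0$, and choose the sign of $v$ so that $\lambda_e(v)>0$.

For each integer $t$ with $b_e\le t\le\varepsilon N/(2|v|)$, the point $y=x+tv$ is an update. Its keys before index $e$ equal those of $x$, and its key at $e$ is larger. Thus $x\prec y$. We also have $y\prec x'$:

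- If $V'\ne0$, then $e>a$, so the keys of $y$ agree with those of $x$ through index $a$.
- If $V'=0$, then $e=a$ and $V=\mathbb Rv$. Write $x'-x=t_0v+o(N)$. Since $\lambda_a(x'-x)>0$, we have $t_0\ge\varepsilon N/|v|-o(N)$. Hence $\lambda_a(x'-y)\ge b_a$ for large $N$.

The segment therefore contains $\Omega(N)$ collinear updates. As $v\ne0$, either their left operands or their right operands are all distinct. This contradicts $K=o(N)$ and proves the claim.

For large $N$, good updates are $K$-wide. By Lemma 4.2, two of them in one segment cannot share an operand in the same role. If they shared one in opposite roles, they would be $(i,k,j)$ and $(k,j,j')$, at distance at least $k-i\ge\varepsilon N$. The claim excludes this.

So all operands of the good updates in a segment are distinct. Hence $\sum m_s\ge2\binom N3-2C\varepsilon N^3$. Apply Lemma 3.1 and let $\varepsilon\to0$. ∎

## 5 Large-cache bound derivation

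**Theorem 5.1.** *For `nussinov` with $N\ll S\ll N^2$, we have $Q\sim N^4/(12S)$.*

### 5.1 Computing the lower bound

Use segments of $S$ loads, so that each touches at most $K=2S$ cells. Fix $\varepsilon>0$ and call a cell *long* if $L\ge\varepsilon N$. Give each of the $L-2$ updates of a long cell the weight $L-2$, and give all other updates weight 0. The total weight is
$$\sum_{L\ge\varepsilon N}(N+1-L)(L-2)^2\ge\big(\tfrac1{12}-\varepsilon^3-o(1)\big)N^4.\tag{3}$$
We bound the weight computed in one segment.

*Cells with some, but not all, of their updates in the segment.* Such a cell is partly updated at the start or at the end of the segment. By Nesting, cells that are partly updated at the same instant lie in distinct rows. Their updates therefore have distinct left operands. Each of the two instants accounts for at most $K$ updates, so the total weight is at most $2KN=o(S^2)$.

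*Long cells with all their updates in the segment.* Let $A_i$ be the set of left operands of these cells in row $i$, and $B_j$ the set of their right operands in column $j$. Such a cell $(i,j)$ has weight $(L-2)^2\le|A_i||B_j|$.

The $A_i$ are pairwise disjoint, and so are the $B_j$. With $A=\bigcup A_i$ and $B=\bigcup B_j$, the total weight is thus at most $|A||B|$.

At most $K/(\varepsilon N-2)$ of the $A_i$ are nonempty, and likewise for the $B_j$. A row and a column share at most one cell, so
$$|A|+|B|\le K+\frac{K^2}{(\varepsilon N-2)^2}=(2+o(1))S .$$
Hence $|A||B|\le(1+o(1))S^2$.

By (3), the number of segments is $h\ge(\frac1{12}-\varepsilon^3-o(1))N^4/S^2$, which tends to infinity for small $\varepsilon$. Since $Q\ge(h-1)S$, the lower bound follows as $\varepsilon\to0$.

### 5.2 A matching schedule

Fix a small $\delta>0$. Split $\{0,\dots,N\}$ into consecutive ranges $I_1,\dots,I_n$ of $b=\lceil\delta N\rceil$ indices, the last possibly shorter. Process the blocks of cells $I_p\times I_q$, $p\le q$, by increasing $q-p$.

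All lengths in such a block are at most $\Lambda=(q-p+1)b\le2N$. Cut the block into strips of $g=\lfloor S/\Lambda\rfloor-2\sim S/\Lambda$ rows, and take the strips by decreasing row index. For each strip:

1. Load the finished values $X(i,k)$ of its rows with $k<\min I_q$. Keep them in the cache, together with the values that the strip produces.
2. For each $j\in I_q$ in increasing order, load the values $X(k,j)$ with $k$ larger than the rows of the strip. Compute the strip's cells of column $j$ by decreasing $i$. Then evict the loaded part of the column.

This uses at most $(g+1)\Lambda+O(1)\le S$ words. Including the preliminary steps, the block costs
$$\lceil b/g\rceil b\Lambda+b\Lambda+O(b^2)=(1+o(1))\,b^2\Lambda^2/S+O(bN).$$
Moreover,
$$\sum_{p\le q}b^2\Lambda^2=b^4\sum_{d=1}^n(n+1-d)d^2=(1+O(\delta))\frac{N^4}{12}.$$
The terms $O(bN)$ add up to $O(N^2/\delta)=o(N^4/S)$. Letting $\delta\to0$ completes the proof of Theorem 5.1. ∎

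**Corollary 5.2.** *For `nussinov`, $Q=\Theta\big(N^4/(N+S)\big)$ uniformly for $5\le S\le N^2$.*

*Proof.* By Theorem 5.1, there is an integer $C$ such that $Q$ is within a factor 2 of $N^4/(12S)$ whenever $CN\le S\le N^2/C$. The rest follows because $Q$ is nonincreasing in $S$ and always lies between $\binom N2$ and $O(N^3)$. ∎

## 6 Reordered reductions

Since `max` is associative and commutative, the steps of each cell can be permuted without changing the result. Let $Q^*$ be the smallest I/O complexity over all such permutations.

**Theorem 6.1.** *If $1\ll S\ll N^2$, then $Q^*\sim N^3/(3\sqrt S)$.*

This is the cost of a matrix multiplication with the same number of updates. The usual proof adds the sizes of three projections, which requires them to be disjoint [1, Sec. 5.1.1]. Here they lie in one table, and Sec. 4.2 shows that their overlap can be exploited. We replace disjointness by a local condition.

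### 6.1 Summing overlapping projections

**Lemma 6.2.** *Let $\mathcal F$ be a family of $t$ three-element sets which together contain at most $m$ pairs. If no four points contain three members of $\mathcal F$, then $t\le(m/3)^{3/2}$.*

The proof follows the entropy method of Chao and Yu [7].

*Proof.* Assume $t>0$, and put $\Gamma(u,v)=\{w:\{u,v,w\}\in\mathcal F\}$. For $\{u,v,w\}\in\mathcal F$, the hypothesis implies that $\Gamma(u,v)$, $\Gamma(u,w)$ and $\Gamma(v,w)$ are pairwise disjoint.

Let $(U,V,W)$ be a uniformly random member of $\mathcal F$ in uniformly random order, and let $H$ denote entropy. Given $(U,V)$, the point $W$ is uniform on $\Gamma(U,V)$. Let $p$ be a probability distribution on the points, possibly depending on $U$. The inequalities of Jensen and AM–GM give
$$\log\mathbb E\,p(\Gamma(U,V))\ \ge\ \mathbb E\log p(\Gamma(U,V))\ \ge\ H(W\mid U,V)+\mathbb E\log p(W).$$

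First let $p$ be the law of $W$. By disjointness and symmetry, $\mathbb E\,p(\Gamma(U,V))\le1/3$. Hence
$$H(W\mid U,V)\le H(W)-\log3 .$$

Next let $p$ be the law of $W$ given $U$. Exchanging $V$ and $W$ shows that $\mathbb E\,p(\Gamma(U,V))\le1/2$. Hence
$$H(W\mid U,V)\le H(W\mid U)-\log2 .$$

By symmetry, $H(W)+H(W\mid U)=H(U,V)$. Adding the two bounds yields
$$2\log(6t)=2H(U,V,W)\le3H(U,V)-\log6\le3\log(2m)-\log6 .$$
This says that $27t^2\le m^3$. ∎

### 6.2 Computing the lower bound

Cut the execution into $h=\lfloor\binom N3/t\rfloor$ segments of exactly $t=\lceil S^{3/2}\rceil$ updates, followed by a remainder. Suppose that segment $s$ touches $m_s$ cells and computes the final values of $e_s$ cells. Then $\sum e_s\le N^2$.

Call an update $(i,k,j)$ of the segment *exceptional* if one of $(i,k)$, $(k,j)$, $(i,j)$ is among these $e_s$ cells. The Loomis–Whitney inequality [8] bounds the size of a finite subset of $\mathbb Z^3$ by the square root of the product of the sizes of its three coordinate-plane projections. So at most $3m_s\sqrt{e_s}$ updates are exceptional.

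For any other update of the segment, $(i,k)$ and $(k,j)$ are finished before the segment, and $(i,j)$ is still unfinished after it. Take four indices $a<b<c<d$.

- The triples $(a,b,c)$ and $(a,c,d)$ impose opposite conditions on the cell $(a,c)$.
- The triples $(b,c,d)$ and $(a,b,d)$ impose opposite conditions on the cell $(b,d)$.

Thus at most two of the four triples are non-exceptional updates of the segment. Lemma 6.2 gives
$$S^{3/2}\le(m_s/3)^{3/2}+3m_s\sqrt{e_s}.$$
If $m_s\le3S$, the right side is at most $m_s\sqrt S/3+9S\sqrt{e_s}$. In all cases, therefore, $m_s\ge3S-27\sqrt{Se_s}$. By Lemma 3.1 and Cauchy–Schwarz,
$$Q\ge\sum_{s\le h}(m_s-S)\ge2Sh-27N\sqrt{Sh}.\tag{4}$$
Since $Sh\sim N^3/(6\sqrt S)\gg N^2$, this proves the lower bound.

### 6.3 A matching schedule

Let $b\sim\sqrt S$ be the largest even integer with $b^2+2b+5\le S$. Use ranges of $b$ indices, and take the blocks $I_p\times I_q$ by increasing $q-p$.

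First load the block. For each $k$ strictly between the two ranges, load the at most $2b$ operands and perform the corresponding updates. Over all blocks, this costs $N^3/(3b)+O(N^2)$.

To finish the block, halve both ranges. Process the resulting sub-blocks $I\times J$ by increasing distance between $I$ and $J$:

1. For each half $I'$ of $I_p$ or $I_q$ lying strictly between $I$ and $J$, load $I\times J$, $I\times I'$ and $I'\times J$. Perform the updates with $k\in I'$.
2. Load $I\times I$, $I\times J$ and $J\times J$. Finish the cells of $I\times J$ by increasing length, including their preliminary steps.

Every operand is final when it is used. These steps need $3b^2/4+O(1)$ words and $O(b^2)$ loads per block, hence $O(N^2)$ loads in total. This completes the proof of Theorem 6.1. ∎

The lower bound extends to the interval recurrences of [4], which include matrix-chain multiplication and optimal binary search trees.

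**Corollary 6.3.** *Suppose that each $X(i,j)$ with $j-i\ge2$ is the root of its own binary tree, with one leaf reading $X(i,k)$ and $X(k,j)$ for each $i<k<j$. Without recomputation, and for $1\ll S\ll N^2$, every execution performs at least $(1-o(1))N^3/(3\sqrt S)$ loads.*

*Proof.* Repeat Sec. 6.2 with leaves in place of updates. Let $m_s$ count the cells occurring in the triples of segment $s$, and let $P_s$ be the set of vertices it computes. Only the first inequality of (4) needs a new argument.

Consider a counted cell that is not finished in segment $s$. If it is an operand, its final value lies in $\mathrm{In}(P_s)$. Otherwise the path from one of its leaves to its root exits $P_s$ at a non-root vertex, which lies in $\mathrm{In}(P_{s'})$ for some $s'>s$. All the resulting vertex–segment pairs are distinct. Hence
$$\sum_{s\le h}m_s\le\sum_{s\le h+1}|\mathrm{In}(P_s)|+N^2\le Q+Sh+N^2,$$
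and the extra $N^2$ is negligible. ∎

## 7 Parametric bounds for OI

**Theorem 7.1.** *Count loads, and forbid recomputation. Let $S$ and all size parameters tend to infinity, with $S$ negligible compared with each array dimension. Then $Q$ is asymptotic to the value in the table. In addition, `gramschmidt` has $Q\sim M^2N^2/(2S)$ when $M,N\to\infty$ and $M\ll S\ll MN$.*

| kernel | # ops, from [1] | OI interval in [1] | $Q$ | optimal OI |
|---|---|---|---|---|
| `nussinov` | $N^3/3$ | $[1,\ 2\sqrt S]$ | $N^3/4$ | $4/3$ |
| `gramschmidt` | $2MN^2$ | $[1,\ 2\sqrt S]$ | $MN^2/2$ | $4$ |
| `adi` | $30N^2T$ | $[5,\ 30]$ | $4N^2T$ | $15/2$ |
| `durbin` | $2N^2$ | $[2/3,\ 4]$ | $5N^2/4$ | $8/5$ |
| `deriche` | $32HW$ | $[16/3,\ 32]$ | $5HW$ | $32/5$ |
| `gemver` | $10N^2$ | $[5,\ 10]$ | $2N^2$ | $5$ |

The first row is Theorem 4.1. The others need only well-chosen wavefronts and loop fusion, and are proved in Appendix A. All six lower bounds of [1] improve, and so do five of its six schedules. Together with the five kernels already settled there, this gives the leading constant for all eleven kernels in the last three categories of its Table 1.

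## 8 Related Work

The segment argument is due to Hong and Kung [5]. The version with a free segment length, which gives the sharp constant for matrix multiplication, is due to Smith et al. [6]. The wavefront argument in the appendix comes from Elango et al. [9] and is also used in [1].

Three works are closest to this one.

1. Eyraud-Dubois, Iooss, Langou and Rastello [2] use dependence paths to constrain the shape of a segment, and Lemma 4.2 is in the same spirit. Their hourglass pattern is a repeated reduction and broadcast. For Gram–Schmidt they prove the lower bounds $(M-S)N(N-1)/4$ and $M^2N(N-1)/(8(S+M))$, and give a tiling of matching order. Theorem 7.1 raises these bounds by factors 2 and 4, to their exact values.
2. Kwasniewski et al. [3] improve many constants of [1]. They report $N^3/(3\sqrt S)$ for `nussinov`, in a framework built on disjoint arrays. Theorem 6.1 obtains that expression without a disjointness assumption, and identifies it as the optimum of the *reordered* program. For the program as written and $S\ll N$, it is too small by a factor of order $\sqrt S$.
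3. De Stefani and Gupta [4] treat interval recurrences with arbitrary reduction trees. Without recomputation, their lower bound has leading term $N^3/(16\sqrt S)$. Corollary 6.3 replaces $1/16$ by $1/3$, which the schedule of Sec. 6.3 attains. Blocked schedules of the right order go back to Cherng and Ladner [10].

That Nussinov's loop nest resists ordinary tiling is known in the compiler literature [11]. Polynomial schedules have also been proposed before [12]. We know of no earlier use of one to attain an I/O lower bound that affine tilings miss.

Beaumont et al. [13] showed that reading both operands from one array lowers the leading constant for symmetric kernels. Liu and Mubayi [14] proved the bound of Lemma 6.2 for the smaller class of cancellative triple systems. We claim no priority for the lemma itself.

## 9 Conclusion

The lower bound of [1] for `nussinov` can be raised by a factor $\frac32\sqrt S$ when $1\ll S\ll N$, and no further. The OI of 1 found there is optimal among affine tiled schedules without index-set splitting. The true optimum is $4/3$, and a quadratic tiling attains it.

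When $S=\Theta(N)$, Corollary 5.2 gives the order of magnitude, but we do not determine the constant. We also leave open whether a fixed number of affine pieces can attain exactly $N^3/4$ to leading order.

## A Derivations for the five other kernels

We list the dependences of each PolyBench/C 4.2.1 kernel, writing $u\leftarrow v$ when $u$ reads $v$. Scalar coefficients and initializations are omitted.

**Lower bounds.** A vertex is *live* if it has already been in the cache and has an uncomputed successor. Among $n$ vertices that are live at one instant, at least $n-S$ are loaded later. Such counts add over disjoint vertex sets. They also add to the first loads of the inputs.

**Upper bounds.** Except for `durbin`, the small-cache schedules split the program into phases and apply Lemma 3.2 to each. We let $w\to\infty$ slowly enough that the tiles fit in the cache and $w$ is negligible compared with the array dimensions. Edges inside a phase have bounded length. These edges, the vectors and the scalars therefore cost $O(w)$ loads per tile. To leading order, a phase costs one load per entry of each two-dimensional array that it reads from outside.

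### A.1 `gemver`

Apart from input vectors, the dependences are
$$B_{ij}\leftarrow A_{ij};\qquad x_{j,i}\leftarrow x_{j,i-1},B_{ij};\qquad \bar x_j\leftarrow x_{j,N-1};\qquad y_{i,j}\leftarrow y_{i,j-1},B_{ij},\bar x_j .$$
When $\bar x_j$ is computed, column $j$ of $B$ is live. Adding the first loads of $A$ gives $Q\ge N^2+N(N-S)$.

For the upper bound, use the phases $\{B,x\}$, $\{\bar x\}$ and $\{y\}$, with positions $(i,j)$. They read $A$ once and $B$ once.

### A.2 `deriche`

Each row of the $W\times H$ input $x$ is filtered by
$$y_j\leftarrow y_{j-1},y_{j-2},x_j,x_{j-1};\qquad z_j\leftarrow z_{j+1},z_{j+2},x_{j+1},x_{j+2};\qquad x'_j\leftarrow y_j,z_j .$$
The reads at shifted indices pass through scalar copies. The same filter is then applied to the columns of $x'$, producing $y'$, $z'$ and $x''$.

For one row, take an instant at which exactly $H$ of its $2H$ values $y_j,z_j$ are computed. These are the $y_j$ with $j<n$ and the $z_j$ with $j\ge n$, for some $n$. All of them are live.

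For every $j\ge1$ other than $n$, exactly one of $y_j$ and $z_{j-1}$ is computed. So $x_j$ or a copy of it is live too. The row therefore costs at least $2H-2-S$ loads. Likewise, each column costs at least $2W-2-S$. Adding the first loads of $x$ gives $Q\ge(5-o(1))HW$.

For the upper bound, use the phases $\{z\}$, $\{y,x',y'\}$ and $\{z',x''\}$, with positions $(i,-j)$, $(i,j)$ and $(-i,j)$ respectively. Each copy is placed with the loop iteration that performs it. The phases read one, two and two arrays.

### A.3 `adi`

Each of the $2T$ half-steps computes, for $1\le\ell,n\le N-2$,
$$p_{\ell,n}\leftarrow p_{\ell,n-1};\qquad q_{\ell,n}\leftarrow q_{\ell,n-1},p_{\ell,n-1},u_{n,\ell-1},u_{n,\ell},u_{n,\ell+1};\qquad v_{\ell,n}\leftarrow v_{\ell,n+1},p_{\ell,n},q_{\ell,n}.$$
Here $u$ is the array $v$ of the previous half-step.

When $q_{\ell,N-2}$ is computed, all $p_{\ell,n}$ and $q_{\ell,n}$ with $n\le N-3$ are live. Hence $Q\ge2T(N-2)(2N-6-S)$.

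For the upper bound, put each array $v$ in one phase with the next arrays $p',q'$. Place $v_{\ell,n}$ at $(\ell,-n)$, and place $p'_{\ell,n}$ and $q'_{\ell,n}$ at $(n,1-\ell)$. This map is monotone along the edges. There are $2T+1$ phases, and each reads at most two arrays.

### A.4 `durbin`

Between the scalars $\alpha_k$ and $\alpha_{k+1}$, the kernel computes
$$z_i\leftarrow y_i,y_{k-1-i},\alpha_k,\qquad y'_i\leftarrow z_i\qquad(0\le i<k);\qquad y'_k\leftarrow\alpha_k;$$
$$s_i\leftarrow s_{i-1},r_{k-i},y'_i\qquad(0\le i\le k).$$
The old values $y_i$ are ancestors of $\alpha_k$, and $\alpha_{k+1}$ reads $s_k$.

For $2\le k\le N-2$, put $m=\lfloor k/2\rfloor$. Split the time between $\alpha_k$ and $\alpha_{k+1}$ just after $s_{m-1}$ is computed.

- The first part computes $z_0,\dots,z_{m-1}$, so it reads $2m$ old values.
- For each $m\le i<k$, the second part reads a vertex of the path $y_i\to z_i\to y'_i$ that was computed before this part began.
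- Together, the two parts read $k+1$ entries of $r$.

They therefore perform at least $2m+(k-m)+(k+1)-2S\ge5k/2-2S$ loads. Summing over $k$ gives $Q\ge5N^2/4-O(SN)$.

For the upper bound, for each $i<m$ load $y_i$, $y_{k-1-i}$ and $r_{k-i}$. Compute both new values and extend the sum. For the remaining indices, load $y'_i$ and $r_{k-i}$. Including the middle index and the scalars, this costs $5k/2+O(1)$ loads.

### A.5 `gramschmidt`

For $0\le i<M$ and $0\le k<j<N$,
$$R^k_{i,j}\leftarrow R^k_{i-1,j},E_{ik},A^k_{ij};\qquad A^{k+1}_{ij}\leftarrow A^k_{ij},E_{ik},R^k_{M-1,j}.$$
Column $k$ of $E$ is column $k$ of $A^k$ divided by its norm. We call the $M$ steps $R^k_{\cdot,j}$ the *product* $(k,j)$.

**Small cache.** When product $(k,j)$ ends, column $j$ of $A^k$ is live. Hence $Q\ge(M-S)\binom N2$.

For the upper bound, at stage $k$ first obtain column $k$ of $A^k$ and of $E$, with $O(M)$ loads. Then compute $A^k_{ij}$ (if $k\ge1$) and $R^k_{i,j}$ for $j>k$ in one phase, at positions $(i,j)$. This phase reads one array of $M(N-k-1)$ entries.

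**Large cache.** Apply Lemma 3.1 with $K=2S$ to the chains $A^0_{ij}\to\dots\to A^j_{ij}\to E_{ij}$. In one segment, at most $c=2S/M$ columns have all their chains touched. A product contained in the segment needs two such columns.

Let $e\le c$ columns occur both as a first index and as a second index of the contained products. The number of these products is then at most $(c+e)^2/4\le c^2/4+ce$. Every product $(k,j)$ precedes every product $(j,j')$. So a column is counted in $e$ for at most one segment.

The products in progress at one instant have distinct second indices, so their steps read distinct chains. The products that are only partly in the segment therefore contribute at most $2K=2cM$ steps.

With $h$ segments we obtain
$$\binom N2\le h\,(c^2/4+2c)+cN .$$
Since $1\ll c\ll N$, this gives $Q\ge(h-1)S\ge(1-o(1))M^2N^2/(2S)$.

For the upper bound, use the standard left-looking panel schedule. Keep $g=\lfloor S/M\rfloor-2$ consecutive columns in the cache. Stream the earlier columns of $E$ past them, and then finish the panel. This costs $MN^2/(2g)+O(MN)\sim M^2N^2/(2S)$ loads. ∎
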